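\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\def\cC{\mathcal C}
\def\cK{\mathcal K}
\def\cH{\mathcal H}
\def\cF{\mathcal F}
\def\cP{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sdw}{\operatorname{sdw}}
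\newcommand{\dens}{\operatorname{dens}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Id}{\operatorname{Id}}

\title{Separation of Regular Co-Radiant Sets by Differences of Convex Functions, Subspaces of Hilbert-Generated Spaces and Applications to Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the normed spaces in which regular co-radiant sets can be separated without the strict separation property and without compactness. The separating functions are differences of two continuous convex functions (DC functions), of which the Bishop--Phelps functions are the simplest nonlinear examples. We prove that four properties of a normed space are equivalent: every regular co-radiant pair with an angular margin is separated by a DC function; any two sets at positive distance are strongly separated by a DC function; every uniformly continuous function is a uniform limit of DC functions; and the space is isomorphic to a subspace of a Hilbert-generated Banach space. These properties therefore hold in every separable normed space and fail in some reflexive spaces. The result completes a theorem of Cepedello Boiso, who obtained the superreflexive spaces when the convex functions are required to be bounded on bounded sets. The separating functions are explicit, and they yield global error bounds, exact DC penalties and scalar tests for approximate efficiency.
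\end{abstract}

\section{Introduction}

Scalar descriptions of approximate solutions in vector optimization rest on separation theorems. The sets to be separated are co-radiant, since Guti\'errez, Jim\'enez and Novo \cite{GJN} showed that the usual notions of \(\varepsilon\)-efficiency correspond to particular choices of such a set. For nonconvex problems hyperplanes do not suffice, and one needs a larger class of functions that can still be handled by convex analysis. Following Kasimbeyli \cite{Kas}, much of the literature uses the Bishop--Phelps functions \(f-\alpha\|\cdot\|\); see \cite{GMP,GKT}.

Garc\'ia-Casta\~no and Melguizo-Padial separated co-radiant sets by these functions in \cite{GM25}, assuming that one of the sets has a norm-base. In \cite{GM26} they weakened this assumption to regularity. Both theorems require the strict separation property (SSP) of the generated cones. This property involves convex hulls and depends on the norm, and it fails in very simple situations, as we show in Section~2. The later papers \cite{GM26b,GM26c} avoid it by using finite maxima of superlinear functions. In exchange, one of the sets must have a compact set of directions, which in infinite dimension excludes every set with an interior point.

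All these separators are DC functions, that is, differences of two continuous convex functions. This suggests a question about the reach of the whole method. Keep regularity, and retain from the SSP only the angular margin between the two sets. In which normed spaces can every such pair be separated by a DC function?

We answer this question completely. Theorem~\ref{thm:main} shows that these are exactly the spaces isomorphic to subspaces of Hilbert-generated Banach spaces. By a theorem of Fabian, Godefroy and Zizler \cite{FGZ}, they are the spaces whose completion has an equivalent uniformly G\^ateaux smooth norm. The same class is characterized by the DC separation of arbitrary sets at positive distance, and by the uniform DC approximation of Lipschitz functions. It contains every separable normed space, but not every reflexive space.

The closest earlier result is due to Cepedello Boiso \cite{Cep}. He proved that a Banach space is superreflexive if and only if every Lipschitz function can be approximated, uniformly on bounded sets, by differences of convex functions \emph{which are bounded on bounded sets}. Without the boundedness requirement, he obtained approximation on compact sets for locally uniformly rotund norms, and a counterexample in \(\ell_\infty\). Raja \cite{Raja} and Grelier and Raja \cite{GR1} treated Lipschitz convex functions on a bounded convex set. To our knowledge, the spaces in which unrestricted DC functions give uniform approximation had not been identified.

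The two directions of the theorem need different tools. For sufficiency we replace the norm by a separating kernel, a continuous convex function which is strongly convex at distances larger than one. Kernels are examples of the \(\varepsilon\)-uniformly convex functions of \cite{GR1}. The restriction to large distances is essential, because a continuous uniformly convex function exists only on superreflexive spaces \cite{BGHV}. We obtain a kernel by transferring the square of a Hilbert norm, in the manner of the transfer arguments of renorming theory, and then use an envelope formula similar to those of \cite{Cep}.

Necessity is the main difficulty. From \cite{Cep} we borrow the observation that a DC function can alternate along a tall tree only if its convex parts become large. In our setting this gives no contradiction, since the convex parts may be unbounded on the unit ball, and they are chosen after the sets to be separated. We first use a colouring of Todor\v{c}evi\'c \cite{Tod} to encode a large family of separation problems in a single one. We then prove a Ramsey-type theorem on averages under commuting contractions. Together they allow an induction on the density of the space, which ends with the criterion of Grelier and Raja \cite{GR2} for subspaces of Hilbert-generated spaces. No additional set-theoretic axiom is used.

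Section~2 contains the notation, the quoted theorems and two examples. Kernels are constructed in Section~3. Sections~4 and~5 develop the two tools for necessity, and the characterization is proved in Section~6. Section~7 is devoted to error bounds, penalization and scalarization, and Section~8 to open questions.

\section{Preliminaries}

All spaces are real. For a normed space \(X\neq\{0_X\}\), we denote by \(B_X\), \(B_X^\circ\) and \(S_X\) the closed unit ball, the open unit ball and the unit sphere, and by \(\dens X\) the least cardinality of a dense subset. We write \(t_+:=\max\{t,0\}\).

A function \(u:X\to\R\) is \emph{DC} if \(u=p-q\), where \(p,q:X\to\R\) are continuous and convex. It \emph{strongly separates} a nonempty set \(A\) from a nonempty set \(B\) if \(\inf_Au>\sup_Bu\). Recall that a finite convex function which is locally bounded above is continuous. It then has a subgradient at every point, so it is bounded below on bounded sets.

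For a finite sequence \((x_i)\) and a nonempty set \(E\) of indices, put \(x_E:=|E|^{-1}\sum_{i\in E}x_i\). The notation \(E<E'\) means \(\max E<\min E'\). For \(W\subset X\) and \(\ell\in\N\), let \(\av_\ell(W)\) be the set of arithmetic means of \(\ell\) points of \(W\), repetitions being allowed.

\subsection*{Cones and Co-radiant Sets}

We follow the terminology of \cite{GM26}. Cones contain the origin and need not be convex. For \(\varepsilon>0\), the \(\varepsilon\)-interior reduction of a cone \(K\) is the cone
\[
K^{-\varepsilon}:=K\setminus\Bigl(\cone\bigl((\bd K\cap S_X)+\varepsilon B_X^\circ\bigr)\setminus\{0_X\}\Bigr).
\]
A pair of cones \((C,K)\) has the SSP if
\(0_X\notin\cl\bigl(\co(C\cap S_X)-\co((\bd K\cap S_X)\cup\{0_X\})\bigr)\).

A nonempty set \(\cK\subset X\setminus\{0_X\}\) is co-radiant if \(t\cK\subset\cK\) for all \(t\ge1\). We write \(\cK(\eta):=\eta\cK\), \(d_\cK:=\dist(0_X,\cK)\) and \(\sdw(A):=\{ta:t\ge1,\ a\in A\}\). The set \(\cK\) has a norm-base if there is \(t>0\) such that \(tx/\|x\|\in\cK\) for all \(x\in\cK\). It is regular if each nonempty set \(\cK^{-\varepsilon}:=\cK\cap(\cone\cK)^{-\varepsilon}\) has a norm-base.

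\begin{lemma}\label{lem:reduction}
Let \(K\) be a cone, \(x\neq0_X\) and \(0<\varepsilon\le1\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(x\in K^{-\varepsilon}\), then \(x+\frac{\varepsilon}{2}\|x\|B_X^\circ\subset K\).
\item If \(x+2\varepsilon\|x\|B_X^\circ\subset K\), then \(x\in K^{-\varepsilon}\).
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume \(\|x\|=1\). We use that \(\|v-w/\|w\|\|\le2\|v-w\|\) for \(v\in S_X\) and \(w\ne0_X\).

(i) If \(w\in\bd K\) and \(\|x-w\|<\varepsilon/2\), then \(w/\|w\|\in\bd K\cap S_X\) is at distance less than \(\varepsilon\) from \(x\), which is impossible. So the ball is a connected set which meets \(K\) and misses \(\bd K\).

(ii) Otherwise \(x=(v+b)/\|v+b\|\) with \(v\in\bd K\cap S_X\) and \(\|b\|<\varepsilon\). Then \(\|x-v\|<2\varepsilon\), so \(v\in\intt K\), a contradiction.
\end{proof}

\subsection*{Admissible Pairs}

\begin{definition}\label{def:admissible}
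A pair \((\cC,\cK)\) of co-radiant sets is \emph{admissible} if \(d_\cC d_\cK>0\), \(\cK\) is regular, and \(\cC\subset(\cone\cK)^{-\varepsilon}\) for some \(\varepsilon\in(0,1]\). A function \(u:X\to\R\) \emph{separates} the pair if there are \(\lambda,\eta_0>0\) such that
\begin{equation}\label{eq:sep}
u(y')<\frac{\eta}{\eta_0}\lambda<\lambda<u(y)
\end{equation}
for all \(\eta\in(0,\eta_0)\), \(y'\in X\setminus\intt\cK(\eta)\) and \(y\in\cC\).
\end{definition}

Letting \(\eta\to0\) in \eqref{eq:sep} shows that \(u\le0\) outside \(\cone\cK\).

\begin{remark}
Suppose that \(d_\cC d_\cK>0\), \(\cK\) is regular, \(\cl\co\cC\) meets \(\intt\cK\), and the generated cones have the SSP. By \cite[Theorem~6.1]{GM26}, there is \(f\in S_{X^*}\) such that \(u_\alpha:=f-\alpha\|\cdot\|\) satisfies \eqref{eq:sep}, even for \(y\in\cl\co\cC\), for all \(\alpha\) in an open subinterval of \((0,1)\). Every such pair is admissible. Indeed, if \(\alpha<\beta\) lie in that interval, then \(u_\alpha>(\beta-\alpha)\|\cdot\|\) on \(\cC\). Since \(u_\alpha\) is \(2\)-Lipschitz, Lemma~\ref{lem:reduction}(ii) applies with \(\varepsilon=(\beta-\alpha)/4\).
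\end{remark}

\noindent Regularity turns the angular margin into a metric one.

\begin{lemma}\label{lem:distance}
If \((\cC,\cK)\) is admissible, there are \(r,\eta_0>0\) such that \(\cC+rB_X^\circ\subset\intt\cK(\eta_0)\).
\end{lemma}

\begin{proof}
Put \(K:=\cone\cK\) and \(r:=\varepsilon d_\cC/4\). Let \(x\in\cC\) and \(\|y-x\|<r\). Then \(\frac34\|x\|\le\|y\|\le\frac54\|x\|\). Lemma~\ref{lem:reduction}(i) gives \(y+\frac\varepsilon5\|y\|B_X^\circ\subset K\), so \(y\in K^{-\varepsilon/10}\) by part (ii). A positive multiple of \(y\) therefore lies in \(\cK^{-\varepsilon/10}\). By regularity, \(ty/\|y\|\in\cK\) for some \(t>0\) independent of \(x\) and \(y\). Hence \(y\in\cK(\eta_0)\) for \(\eta_0:=d_\cC/(2t)\). Finally, \(\cC+rB_X^\circ\) is open.
\end{proof}

\noindent Conversely, admissible pairs encode arbitrary bounded sets at positive distance.

\begin{lemma}\label{lem:encode}
Let \(e^*\in X^*\), \(e^*(e)=1\) and \(Y:=\ker e^*\). Let \(A,B\subset B_Y\) be nonempty with \(r:=\dist(A,B)>0\). There is an admissible pair in \(X\) such that, whenever \(u\) separates it, the function \(y\mapsto u(e+y)\) strongly separates \(A\) from \(B\).
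\end{lemma}

\begin{proof}
Put \(\cC:=\sdw(e+A)\) and \(\cK:=\sdw(e+A+rB_Y^\circ)\). Since \(e^*\ge1\) on both sets, \(d_\cC d_\cK>0\). Being the shadow of a bounded set, \(\cK\) has a norm-base, so it is regular. For \(a\in A\) and small \(v\in X\),
\[
\frac{e+a+v}{1+e^*(v)}-(e+a)=\frac{v-e^*(v)(e+a)}{1+e^*(v)}\in Y,
\]
and this vector tends to \(0_X\) with \(v\), uniformly in \(a\). Thus \(e+A+\delta B_X^\circ\subset\cone\cK\) for some \(\delta>0\). As \(e+A\) is bounded, Lemma~\ref{lem:reduction}(ii) shows that the pair is admissible. The set \(e+B\) misses \(\cone\cK\). Hence \(u\le0\) on \(e+B\), while \(u>\lambda\) on \(e+A\).
\end{proof}

\subsection*{Hilbert-Generated Spaces}

A Banach space \(Z\) is Hilbert-generated if some bounded operator from a Hilbert space into \(Z\) has dense range. Let \(\cH\) be the class of normed spaces isomorphic to a linear subspace of such a space. It contains all separable normed spaces, and it is stable under completion and under adding one dimension. A Banach space belongs to \(\cH\) if and only if it has an equivalent uniformly G\^ateaux smooth norm \cite{FGZ}.

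The necessity proof uses three known theorems besides the finite Ramsey theorem. Fix a free ultrafilter \(\mathcal U\) on \(\N\). For a bounded subset \(W\) of a Banach space \(Z\), let \(W^{\mathcal U}\) be the set of points of the ultrapower \(Z^{\mathcal U}\) represented by sequences in \(W\). Put
\[
\Gamma(W):=\sup\bigl\{\dist(z^{**},Z^{\mathcal U}):\ z^{**}\in\overline{W^{\mathcal U}}^{\,w^*}\subset(Z^{\mathcal U})^{**}\bigr\},
\]
with \(\Gamma(\varnothing):=0\). Clearly \(\Gamma\) is monotone and \(\Gamma(W+\theta B_Z)\le\Gamma(W)+\theta\). For subsets of a normed space we compute \(\Gamma\) in the completion.

\begin{theorem}[Grelier and Raja \cite{GR2}]\label{thm:GR}
A Banach space \(Z\) belongs to \(\cH\) if and only if, for every \(\varepsilon>0\), the ball \(B_Z\) is a countable union of sets \(W\) with \(\Gamma(W)<\varepsilon\).
\end{theorem}

A Banach space in \(\cH\) is weakly Lindel\"of determined, hence \(1\)-Plichko in every equivalent norm; see \cite{HMVZ}. It therefore has a commutative \(1\)-projectional skeleton \cite{Kub}. We need only the following consequence.

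\begin{theorem}[see Kubi\'s \cite{Kub}]\label{thm:skeleton}
On every Banach space \(Z\in\cH\) there is a family of pairwise commuting linear projections, of norm at most one and with separable ranges, such that each finite subset of \(Z\) lies in the range of one of them.
\end{theorem}

\begin{theorem}[Todor\v{c}evi\'c \cite{Tod}]\label{thm:colour}
If \(|\Omega|=\aleph_1\), there is \(c:\Omega\times\Omega\to\N\) such that \(c(S\times S)=\N\) for every uncountable \(S\subset\Omega\).
\end{theorem}

\subsection*{Basic Examples}

The SSP may fail because of the shape of the sets.

\begin{example}\label{ex:plane}
In \(X=\R^2\), let \(\cK:=\{x:|x_1x_2|\ge1\}\) and \(\cC:=\{x:|x_1|=|x_2|\ge2\}\). This pair is admissible, and the generated cones fail the SSP.
\end{example}

\begin{proof}
The boundary of \(\cone\cK\) is the union of the axes. The directions of \(\cC\) stay away from it. On the unit vectors of an interior reduction, \(|x_1x_2|\) is bounded away from zero, so \(\cK\) is regular. The SSP fails because \(0_X\in\co(\cone\cC\cap S_X)\).
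\end{proof}

\noindent Here \(0_X\in\co\cC\), which explains why \eqref{eq:sep} is required only on \(\cC\). In the next example both sets are convex, and the obstacle is the norm.

\begin{example}\label{ex:c0}
In \(X=c_0\), let \(\cC:=\sdw(\{e_1\})\) and \(\cK:=\sdw(e_1+\frac14B_X)\). This pair is admissible, and no function \(f-\alpha\|\cdot\|\) with \(f\in X^*\) separates it.
\end{example}

\begin{proof}
The set \(\cK\) has a norm-base, and Lemma~\ref{lem:reduction}(ii) gives the margin. If \(f(e_1)>\alpha\), then \(f(e_1+e_n)-\alpha\|e_1+e_n\|>0\) for large \(n\). However, \(e_1+e_n\notin\cone\cK\) for \(n\ge2\).
\end{proof}

\section{Separating Kernels and DC Envelopes}

This section contains the sufficiency part of the main theorem. We construct a single convex function whose dilations take the place of the multiples of the norm in Bishop--Phelps separation.

\subsection{Construction of Kernels}

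\begin{definition}
A \emph{separating kernel} on \(X\) is a continuous function \(Q:X\to\R\) such that, for all \(x,y\in X\) and \(t\in[0,1]\),
\begin{equation}\label{eq:kernel}
Q(tx+(1-t)y)\le tQ(x)+(1-t)Q(y)-t(1-t)\bigl(\|x-y\|-1\bigr)_+^2 .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:kernel}
Every \(X\in\cH\) has a separating kernel.
\end{proposition}

\begin{proof}
Choose a Banach space \(Z\), a Hilbert space \(H\), and bounded operators \(j:X\to Z\) and \(T:H\to Z\) such that \(\|jx\|\ge\|x\|\) for all \(x\), \(\|T\|\le1\), and \(T\) has dense range. Define
\[
Q(x):=\inf\bigl\{\|h\|^2:\ h\in H,\ \|Th-jx\|<\tfrac12\bigr\}.
\]
By density, \(Q\) is finite. A vector \(h\) feasible for \(x\) is feasible for all nearby points, so \(Q\) is locally bounded above. Let \(h\) and \(h'\) be feasible for \(x\) and \(y\). Then \(th+(1-t)h'\) is feasible for \(tx+(1-t)y\), and \(\|h-h'\|\ge\|Th-Th'\|\ge\|x-y\|-1\). Now \eqref{eq:kernel} follows by taking infima in
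\[
\|th+(1-t)h'\|^2=t\|h\|^2+(1-t)\|h'\|^2-t(1-t)\|h-h'\|^2 .
\]
In particular \(Q\) is convex, and hence continuous.
\end{proof}

\noindent For instance, the inclusion of \(\ell_2\) in \(c_0\) gives the kernel \(Q(x)=\sum_i(|x_i|-\frac12)_+^2\) on \(c_0\).

\subsection{DC Envelopes}

Let \(Q\) be a separating kernel, \(n\in\N\) and \(Q_n(x):=Q(nx)\). For each \(a\in X\) choose a subgradient \(g_a\) of \(Q_n\) at \(a\), and consider the Bregman distance
\[
\Delta_n(y,a):=Q_n(y)-Q_n(a)-g_a(y-a).
\]
For \(0<t<1\), inequality \eqref{eq:kernel} gives
\[
g_a(y-a)\le\frac{Q_n(a+t(y-a))-Q_n(a)}{t}\le Q_n(y)-Q_n(a)-(1-t)\bigl(n\|y-a\|-1\bigr)_+^2 .
\]
Letting \(t\to0\), we obtain
\begin{equation}\label{eq:bregman}
\Delta_n(y,a)\ge\bigl(n\|y-a\|-1\bigr)_+^2,\qquad\Delta_n(a,a)=0 .
\end{equation}

\begin{proposition}\label{prop:envelope}
Assume that \(X\) has a separating kernel.
\begin{enumerate}[label=\textup{(\roman*)}]
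\item For every nonempty \(A\subset X\), the function
\(u_{A,n}:=\sup_{a\in A}\bigl(1-\Delta_n(\cdot,a)\bigr)\)
is DC. It equals \(1\) on \(A\), and \(u_{A,n}(y)\le0\) whenever \(\dist(y,A)\ge2/n\).
\item If \(\varphi:X\to\R\) is uniformly continuous, the functions
\(\varphi_n:=\sup_{a\in X}\bigl(\varphi(a)-\Delta_n(\cdot,a)\bigr)\)
are DC and converge to \(\varphi\) uniformly on \(X\).
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:bregman}, \(u_{A,n}\le1\) everywhere, and the stated values in (i) follow. For (ii), let \(\varepsilon>0\). Subdividing segments, we find \(L\) such that \(\varphi(a)\le\varphi(y)+\varepsilon+L\|y-a\|\) for all \(a,y\). Hence
\[
\varphi\le\varphi_n\le\varphi+\varepsilon+\sup_{t\ge0}\bigl(Lt-(nt-1)_+^2\bigr)=\varphi+\varepsilon+\frac Ln+\frac{L^2}{4n^2},
\]
which gives uniform convergence. Finally, \(u_{A,n}+Q_n\) and \(\varphi_n+Q_n\) are suprema of affine functions and are locally bounded above. They are thus continuous and convex.
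\end{proof}

\section{Alternating Sequences and Uniformity of DC Separation}

We begin the proof of necessity. It starts from the weakest separation property that we shall consider.

\begin{definition}
A normed space \(Y\) has \emph{property \textup{(S)}} if any two nonempty subsets of \(B_Y\) at positive distance are strongly separated by a DC function on \(Y\).
\end{definition}

Property (S) passes to linear subspaces. It imposes no relation between the functions that separate different pairs. We show that in a nonseparable space some uniformity is automatic.

\subsection{Alternating Sequences}

\begin{definition}
Let \(A,B\subset Y\). A finite sequence \((x_i)\) is \emph{\((A,B)\)-alternating with \(\nu\) levels} if there are positive integers \(\ell_1,\dots,\ell_\nu\), each dividing the next, with the following property. The sequence has length \(\ell_\nu\), and when it is cut into consecutive blocks of length \(\ell_j\), all the block averages lie in \(A\) if \(j\) is odd, and in \(B\) if \(j\) is even.
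\end{definition}

\noindent The next estimate is a form of the tree argument in \cite[Theorem~8]{Cep}.

\begin{lemma}\label{lem:alternating}
Let \(p,q\) be convex and \(\gamma:=\inf_A(p-q)-\sup_B(p-q)>0\). If \((x_i)\) is \((A,B)\)-alternating with \(\nu\) levels and has mean \(\bar x\), then
\[
\gamma(\nu-2)/2\le\max_iq(x_i)-q(\bar x).
\]
\end{lemma}

\begin{proof}
Let \(p_j\) and \(q_j\) be the means of \(p\) and \(q\) over the block averages of level \(j\). By convexity both are nonincreasing in \(j\). Moreover, \(q_1\le\max_iq(x_i)\) and \(q_\nu=q(\bar x)\). For even \(j<\nu\) we have \((p_{j+1}-q_{j+1})-(p_j-q_j)\ge\gamma\), and hence \(q_j-q_{j+1}\ge\gamma\). There are at least \((\nu-2)/2\) such \(j\).
\end{proof}

\subsection{The Uniformity Principle}

By a \emph{\(\rho\)-pair} we mean a pair of nonempty subsets of \(B_Y\) at distance at least \(\rho\).

\begin{proposition}\label{prop:uniform}
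Let \(Y\) be nonseparable with property \textup{(S)}, and let \(D\subset B_Y\) satisfy \(|D|=\dens Y\). Let \(k\in\N\) and \(\rho>0\). For each \(s\in D^k\), let \(\cF_s\) be a countable, possibly empty, family of \(\rho\)-pairs. Then there are sets \(D_1\subset D_2\subset\cdots\) with union \(D\), and numbers \(\nu_n\in\N\), with the following property. If \(s\in D_n^k\) and \((A,B)\in\cF_s\), then no sequence in \(D_n\) is \((A,B)\)-alternating with more than \(\nu_n\) levels.
\end{proposition}

\begin{proof}
We may assume that some \(\cF_s\) is nonempty. By Riesz's lemma, a maximal \(\frac12\)-separated subset of \(B_Y\) has dense span, so its cardinality is at least \(\dens Y\). Thus we can choose \((e_x)_{x\in D}\) in \(B_Y\) with \(\|e_x-e_{x'}\|\ge\frac12\) for \(x\ne x'\). Fix \(\Omega\subset D\) of cardinality \(\aleph_1\), and let \(c\) be as in Theorem~\ref{thm:colour}. Enumerate each nonempty \(\cF_s\) by \(\N\), allowing repetitions.

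For \(t=(s,\alpha,\beta)\in D^k\times\Omega\times\Omega\) with \(\cF_s\neq\varnothing\), let \((A_t,B_t)\) be the member of \(\cF_s\) with number \(c(\alpha,\beta)\). Regard \(t\) as a \((k+2)\)-tuple in \(D\), and define the affine map
\[
J_t:B_Y\to B_Y,\qquad J_t(y):=\sum_{i=1}^{k+2}10^{-i}e_{t_i}+10^{-k-3}y .
\]
If \(t\) and \(t'\) first differ at position \(i\), then for all \(y,y'\in B_Y\),
\[
\|J_t(y)-J_{t'}(y')\|\ge10^{-i}\Bigl(\frac12-\frac29\Bigr)>10^{-k-3}.
\]
Also \(\dist(J_tA_t,J_tB_t)\ge10^{-k-3}\rho\). The sets \(\widetilde A:=\bigcup_tJ_tA_t\) and \(\widetilde B:=\bigcup_tJ_tB_t\) are therefore at positive distance. By (S), a DC function \(p-q\) strongly separates them, with some gap \(\gamma>0\). We may assume \(q(0_Y)=0\). Choose \(C\) with \(q\ge-C\) on \(B_Y\), and put
\[
D_n:=\{x\in D:\ q(x)\le n,\ q(e_x)\le n\}.
\]
These sets increase to \(D\). So it suffices to find \(\nu_n\) when \(n\) is so large that \(D_n\cap\Omega\) is uncountable.

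Let \(s\in D_n^k\) and \((A,B)\in\cF_s\). There are \(\alpha,\beta\in D_n\cap\Omega\) such that \((A,B)=(A_t,B_t)\) for \(t=(s,\alpha,\beta)\). Let \((x_i)\) be an \((A,B)\)-alternating sequence in \(D_n\) with \(\nu\) levels. Then \((J_tx_i)\) is \((\widetilde A,\widetilde B)\)-alternating with \(\nu\) levels. Each \(J_tx_i\) is a convex combination of \(0_Y\), \(x_i\) and the vectors \(e_{t_j}\), so \(q(J_tx_i)\le n\). Lemma~\ref{lem:alternating} yields \(\nu\le2+2(n+C)/\gamma\).
\end{proof}

\section{Averages under Commuting Contractions}

Proposition~\ref{prop:uniform} will control the images of a set under certain projections with separable range. The purpose of this section is to transfer that information back to the set itself.

\subsection{James Sequences and Trees}

\begin{definition}
A finite sequence \((x_i)\) is a \emph{\(\theta\)-James sequence} if \(\|x_E-x_{E'}\|>\theta\) whenever \(E<E'\). A sequence \(w_1,\dots,w_{2^N}\) is a \emph{\(\rho\)-tree of height \(N\)} if \(\|w_I-w_J\|\ge\rho\) for any two distinct dyadic intervals \(I,J\subset\{1,\dots,2^N\}\). Here the dyadic intervals are the sets \(\{(a-1)2^j+1,\dots,a2^j\}\) with \(a\ge1\) and \(j\ge0\).
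\end{definition}

\noindent Subsequences of \(\theta\)-James sequences are again \(\theta\)-James. The first lemma is the classical argument of James \cite{James}, carried out in the ultrapower.

\begin{lemma}\label{lem:james}
If \(W\subset Z\) is bounded and \(\Gamma(W)>\theta>0\), then \(W\) contains \(\theta\)-James sequences of every finite length.
\end{lemma}

\begin{proof}
Take \(z^{**}\) in the weak\(^*\) closure of \(W^{\mathcal U}\) with \(\dist(z^{**},Z^{\mathcal U})>\theta\). We choose \(z_j\in W^{\mathcal U}\) and norm-one functionals \(f_j\) on \(Z^{\mathcal U}\) recursively. The norm of \(z^{**}\) on the annihilator of \(z_1,\dots,z_{j-1}\) equals its distance to their span. So there is \(f_j\) in that annihilator with \(z^{**}(f_j)>\theta\). Then choose \(z_j\) with \(f_i(z_j)>\theta\) for all \(i\le j\).

If \(E<E'\), the functional \(f_{\min E'}\) shows that \(\|z_E-z_{E'}\|>\theta\). Any finitely many of these strict inequalities hold for the representing sequences at \(\mathcal U\)-almost every coordinate.
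\end{proof}

\noindent A long sequence without tall trees has two close averages.

\begin{lemma}\label{lem:ramsey}
Let \(N\in\N\) and \(0<\rho\le1\). For every sufficiently large \(m\) there is \(M\) with the following property. If \(v_1,\dots,v_M\) lie in the unit ball of a normed space, and no subsequence is a \(\rho\)-tree of height \(N\), then there are sets \(E<E'\) of cardinality \(m\) with \(\|v_E-v_{E'}\|\le10\rho\).
\end{lemma}

\begin{proof}
Put \(n:=2^N\), divide \([-1,1]\) into \(R\) cells of length at most \(\rho/2\), and let \(m\ge2Rn/\rho\). Colour each subsequence \((w_i)\) of length \(n\) by a pair of distinct dyadic intervals \((I,J)\) with \(\|w_I-w_J\|<\rho\). If \(M\) is large enough in terms of \(m\) and \(n\), Ramsey's theorem gives sets \(E<E'\) of cardinality \(m\) such that all these subsequences with indices in \(E\cup E'\) have the same colour \((I,J)\).

There is \(j\in\{1,\dots,n\}\) such that the proportions of elements \(\ge j\) in \(I\) and in \(J\) differ by at least \(1/4\). This is clear if \(I\) and \(J\) are disjoint. If, say, \(J\subsetneq I\), then at least a quarter of \(I\) lies on one side of \(J\), and we take \(j=\min J\) or \(j=\max J+1\) accordingly.

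Suppose that \(f(v_{E'}-v_E)>10\rho\) for a functional \(f\) of norm one. Call \(i\in E\) typical if the cell containing \(f(v_i)\) contains \(f(v_{i'})\) for at least \(n\) indices \(i'\in E\). Fewer than \(Rn\) indices are not typical. Hence the least value \(s\) of \(f(v_i)\) at a typical index satisfies \(f(v_E)\ge s-2Rn/m\ge s-\rho\). In the same way, the largest typical value \(s'\) for \(E'\) satisfies \(f(v_{E'})\le s'+\rho\). Thus \(s'-s>8\rho\).

Form \((w_i)\) from \(j-1\) indices of \(E\) with values in the cell of \(s\), followed by \(n-j+1\) indices of \(E'\) with values in the cell of \(s'\). Then
\[
|f(w_I-w_J)|\ge\tfrac14(s'-s)-\rho>\rho,
\]
although this subsequence has colour \((I,J)\).
\end{proof}

\subsection{The Transfer Theorem}

In the following result the operator may depend on the average that it nearly fixes. Commutativity is what makes the different operators comparable.

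\begin{theorem}\label{thm:transfer}
Let \(k,N\in\N\) and \(0<\rho\le1\). There are positive multiples \(m,m'\) of \(k\), and \(L\in\N\), with the following property. Let \(Z\) be a normed space, \(x_1,\dots,x_L\in B_Z\), and let \(\cP\) be a set of pairwise commuting linear operators on \(Z\) of norm at most one. Assume that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item no \(P\in\cP\) maps a subsequence of \((x_i)\) to a \(\rho\)-tree of height \(N\);
\item for each set \(E\) of \(m\) or \(m'\) indices there is \(P_E\in\cP\) with \(\|P_Ex_E-x_E\|\le10\rho\).
\end{enumerate}
Then \((x_i)\) is not a \(580\rho\)-James sequence.
\end{theorem}

\begin{proof}
Put \(\delta:=10\rho\), and write \(y\approx y'\) for \(\|y-y'\|\le\delta\). Take \(m\) and \(M\) from Lemma~\ref{lem:ramsey}, with \(m\) a multiple of \(k\). Take a multiple \(m'\ge2M/\delta\) of \(k\). In this proof a \emph{block} is any set of \(m\) indices. By (a),
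\begin{equation}\label{eq:close}
\text{for each }P\in\cP,\text{ any }M\text{ indices contain blocks }E<E'\text{ with }Px_E\approx Px_{E'}.
\end{equation}

\emph{Step 1.} Split each set of \(3m\) indices into blocks \(E_1<E_2<E_3\), and colour it according to which of the two relations
\begin{equation}\label{eq:homog}
P_{E_1}x_{E_2}\approx P_{E_1}x_{E_3},\qquad P_{E_3}x_{E_1}\approx P_{E_3}x_{E_2}
\end{equation}
hold. Choose \(L\) so that Ramsey's theorem provides a homogeneous set \(S\) with \(2m'+2m+M\) elements. Let \(E_1\) consist of the first \(m\) elements of \(S\), and apply \eqref{eq:close} to \(P_{E_1}\) and the next \(M\) elements. This shows that the first relation holds for one triple of blocks in \(S\), hence for all of them. Starting from the last \(m\) elements, we get the same conclusion for the second relation.

\emph{Step 2.} Split the last \(2m\) elements of \(S\) into blocks \(F'<F\). Put \(S_0:=S\setminus(F\cup F')\) and \(w:=P_Fx_{F'}\). For blocks \(E<E'\) in \(S_0\), assumption (b), the relations \eqref{eq:homog} and commutativity give
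\[
P_Ex_{E'}\approx P_Ex_F\approx P_EP_Fx_F\approx P_EP_Fx_{E'}\approx P_EP_Fx_E\approx P_Fx_E\approx w .
\]
Hence \(\|P_Ex_{E'}-w\|\le6\delta\).

\emph{Step 3.} Fix \(P\in\cP\). By \eqref{eq:close}, any \(M\) indices of \(S_0\) contain blocks \(E<E'\) with \(Px_E\approx Px_{E'}\). For these blocks,
\[
Px_E\approx PP_Ex_E\approx PP_Ex_{E'},
\]
so \(\|P(x_E-w)\|\le8\delta\) by Step~2. Given \(G\subset S_0\) with \(|G|=m'\), remove such blocks \(E\) from \(G\) one at a time, until fewer than \(M\) indices remain. Since \(\|P(x_i-w)\|\le2\) for all \(i\), we get
\[
\|P(x_G-w)\|\le8\delta+2M/m'\le9\delta .
\]

\emph{Step 4.} Choose \(G<G'\) in \(S_0\), both of cardinality \(m'\), and put \(d:=x_G-x_{G'}\). By Step~3, \(\|Pd\|\le18\delta\) for every \(P\in\cP\). We have
\[
d=P_Gd+P_{G'}d-P_GP_{G'}d+(\Id-P_G)(\Id-P_{G'})d .
\]
By (b) and commutativity, the operator in the last term maps each of \(x_G\) and \(x_{G'}\) to a vector of norm at most \(2\delta\). Therefore \(\|d\|\le54\delta+4\delta=580\rho\).
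\end{proof}

\section{A Characterization of DC Separation for Regular Co-Radiant Sets}

We now combine the previous sections. The uniformity principle is used twice. First, it shows that long averages of James sequences stay away from all short averages. Then the length of an average can be used to define the sets to be separated, and a second application gives a contradiction.

\begin{theorem}\label{thm:converse}
Every normed space with property \textup{(S)} belongs to \(\cH\).
\end{theorem}

\begin{proof}
Let \(Y\) have (S). We argue by transfinite induction on \(\kappa:=\dens Y\). Separable spaces belong to \(\cH\), so let \(\kappa\) be uncountable. Choose a dense set \(D\subset B_Y\) of cardinality \(\kappa\), with a well-order \(\preceq\) of type \(\kappa\).

For \(b\in D\), the span of \(\{x\in D:x\preceq b\}\) has property (S) and density less than \(\kappa\). Its closure \(Z_b\) in the completion \(\widehat Y\) thus belongs to \(\cH\). Fix a family \(\cP_b\) of projections on \(Z_b\) as in Theorem~\ref{thm:skeleton}. For each finite tuple \(g\) of points of \(D\) that are \(\preceq b\), choose \(P_{b,g}\in\cP_b\) fixing all the entries of \(g\).

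Let \(0<\rho\le1\) and \(\theta:=580\rho\). Call a subset of \(D\) \emph{small} if it is a countable union of sets \(W\) with \(\Gamma(W)\le\theta\), and \emph{large} otherwise. It suffices to prove that \(D\) is small. Indeed, the corresponding sets \(W+\theta B_{\widehat Y}\) then cover \(B_{\widehat Y}\) and satisfy \(\Gamma\le2\theta\). Since \(\rho\) is arbitrary, Theorem~\ref{thm:GR} applies.

\medskip
\emph{Step 1.} We claim that for each \(k\in\N\) there are a cover \(D=\bigcup_nD_{k,n}\) and, for each \(n\), positive multiples \(m,m'\) of \(k\) and a number \(L\) such that the following holds.
\begin{itemize}
\item[\((*)\)] Every \(\theta\)-James sequence \((x_i)\) of length \(L\) in \(D_{k,n}\) has an average \(x_E\), with \(|E|\in\{m,m'\}\), at distance at least \(5\rho\) from \(\Sigma_{k,n}:=\bigcup_{\ell\le k}\av_\ell(D_{k,n})\).
\end{itemize}

Let \(s=(b,g)\in D\times D^k\), where all entries of \(g\) are \(\preceq b\). Fix a countable dense subset of the range of \(P_{b,g}\). For each nonempty finite subset \(T\) of it, put
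\[
A_T:=\{y\in B_Y\cap Z_b:\ \dist(P_{b,g}y,T)\le\rho/8\}.
\]
Let \(\cF_s\) be the countable family of those \((A_T,A_{T'})\) which are \(\rho/2\)-pairs. For all other \(s\in D^{k+1}\), put \(\cF_s:=\varnothing\).

Suppose that \(P_{b,g}\) maps a sequence in \(D\cap Z_b\) to a \(\rho\)-tree of height \(N\ge1\). Approximate within \(\rho/8\) the averages of this tree over the dyadic intervals of length \(2^{j-1}\), \(1\le j\le N+1\), by points of the dense subset. Let \(T\) collect the approximants for odd \(j\), and \(T'\) those for even \(j\). Then \(\dist(T,T')\ge3\rho/4\), so \(\dist(A_T,A_{T'})\ge\rho/2\). Hence the sequence is alternating, with \(N+1\) levels, for a member of \(\cF_s\).

Proposition~\ref{prop:uniform} now gives a cover \(D=\bigcup_nD_{k,n}\) and numbers \(N_{k,n}\) with the following property. If \(b\) and the entries of \(g\) lie in \(D_{k,n}\), then \(P_{b,g}\) maps no sequence in \(D_{k,n}\cap Z_b\) to a \(\rho\)-tree of height \(N_{k,n}\). Let \(m,m',L\) be given by Theorem~\ref{thm:transfer} for \(k\), \(N_{k,n}\) and \(\rho\).

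Suppose that \((*)\) fails for \((x_i)\). Then for each \(E\) with \(|E|\in\{m,m'\}\) there is \(g_E\in D_{k,n}^k\) such that \(x_E\) is within \(5\rho\) of a point in the span of the entries of \(g_E\). Let \(b\in D_{k,n}\) be the \(\preceq\)-largest of the finitely many points \(x_i\) and entries of the tuples \(g_E\). The projections \(P_E:=P_{b,g_E}\) all belong to \(\cP_b\), so they commute. Moreover, \(\|P_Ex_E-x_E\|\le10\rho\). Theorem~\ref{thm:transfer}, applied in \(Z_b\) to these projections, shows that \((x_i)\) is not \(\theta\)-James. This contradiction proves the claim.

\medskip
\emph{Step 2.} Let \(W\) be a finite intersection of sets \(D_{k,n}\), and let \(\ell_1,\dots,\ell_\nu\in\N\). Define
\[
V_j:=\bigl\{y\in\av_{\ell_j}(W):\ \dist(y,\av_{\ell_i}(W))\ge5\rho\ \text{ for all }i<j\bigr\},
\]
\[
A:=\bigcup_{j\text{ odd}}V_j,\qquad B:=\bigcup_{j\text{ even}}V_j .
\]
If \(A\) and \(B\) are nonempty, they form a \(5\rho\)-pair. Let \(\cF\) be the family of all \(5\rho\)-pairs obtained in this way. It is countable, so Proposition~\ref{prop:uniform} applies with \(\cF_s=\cF\) for all \(s\in D\).

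Assume that \(D\) is large. Then one of the sets provided by that proposition is large. We thus have a large set \(D'\subset D\) and a number \(\nu\ge2\) such that
\begin{equation}\label{eq:noalt}
\text{no sequence in }D'\text{ is alternating with }\nu\text{ levels for a member of }\cF .
\end{equation}

\medskip
\emph{Step 3.} We construct a sequence contradicting \eqref{eq:noalt}. Put \(k_1:=1\). Given \(k_j\), with \(j\le\nu\), choose \(n_j\) so that
\[
D'\cap D_{k_1,n_1}\cap\dots\cap D_{k_j,n_j}
\]
is large. This is possible because a countable union of small sets is small. Let \(m_j,m_j',L_j\) be the numbers attached to \(D_{k_j,n_j}\) in Step~1, and put \(k_{j+1}:=m_jm_j'\). Finally, let \(W:=\bigcap_{j\le\nu}D_{k_j,n_j}\).

Since \(D'\cap W\) is large, \(\Gamma(D'\cap W)>\theta\). By Lemma~\ref{lem:james}, this set contains arbitrarily long \(\theta\)-James sequences. Applying Ramsey's theorem \(2\nu\) times, we find one, \((x_i)\), of length at least \(\max\{L_1,\dots,L_\nu,k_{\nu+1}\}\), with the following homogeneity. For each \(j\le\nu\) and each \(\ell\in\{m_j,m_j'\}\), the inequality
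\begin{equation}\label{eq:far}
\dist(x_E,\Sigma_{k_j,n_j})\ge5\rho
\end{equation}
holds either for all sets \(E\) of \(\ell\) indices or for none. By \((*)\), there is \(\ell_j\in\{m_j,m_j'\}\) for which it holds for all of them.

Now \(k_j\) divides \(\ell_j\), which divides \(k_{j+1}\). So each \(\ell_j\) divides the next, and \(\av_{\ell_i}(W)\subset\Sigma_{k_j,n_j}\) for \(i<j\). Form the sets \(V_j\), \(A\) and \(B\) of Step~2 from \(W\) and \(\ell_1,\dots,\ell_\nu\). By \eqref{eq:far}, \(x_E\in V_j\) whenever \(|E|=\ell_j\). In particular \((A,B)\in\cF\), and \(x_1,\dots,x_{\ell_\nu}\) is an \((A,B)\)-alternating sequence in \(D'\) with \(\nu\) levels. This contradicts \eqref{eq:noalt}. Hence \(D\) is small.
\end{proof}

\noindent We can now state the main result.

\begin{theorem}[DC separation theorem]\label{thm:main}
For a normed space \(X\), the following assertions are equivalent:
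\begin{enumerate}[label=\textup{(\roman*)}]
\item \(X\) is isomorphic to a subspace of a Hilbert-generated Banach space.
\item \(X\) has a separating kernel.
\item Any two nonempty subsets of \(X\) at positive distance are strongly separated by a DC function.
\item Every admissible pair of co-radiant sets in \(X\) is separated by a DC function.
\item Every uniformly continuous function \(X\to\R\) is a uniform limit on \(X\) of DC functions.
\item Every Lipschitz function \(X\to\R\) is a uniform limit on \(B_X\) of DC functions.
\end{enumerate}
If they hold and \(Q\) is any separating kernel, the DC functions in \textup{(iii)--(vi)} can be taken of the form \(p(x)-Q(nx)\), with \(n\in\N\) and \(p\) continuous and convex.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:kernel} gives (i)\(\Rightarrow\)(ii). By Proposition~\ref{prop:envelope}, (ii) implies (iii) and (v), with functions of the stated form. Clearly (v) implies (vi).

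(ii)\(\Rightarrow\)(iv). Take \(r,\eta_0\) from Lemma~\ref{lem:distance}, and let \(n\ge2/r\). The function \(u_{\cC,n}\) equals \(1\) on \(\cC\) and is nonpositive outside \(\intt\cK(\eta_0)\). Since \(\cK(\eta_0)\subset\cK(\eta)\) for \(\eta<\eta_0\), inequality \eqref{eq:sep} holds with \(\lambda=1/2\).

(iii)\(\Rightarrow\)(i) and (vi)\(\Rightarrow\)(i). Each of these assertions implies (S). For (vi), approximate \(\dist(\cdot,B)\) within \(\dist(A,B)/3\) on \(B_X\). Now apply Theorem~\ref{thm:converse}.

(iv)\(\Rightarrow\)(i). By Lemma~\ref{lem:encode}, a closed hyperplane \(Y\) of \(X\) has (S). Then \(Y\in\cH\) by Theorem~\ref{thm:converse}, and \(X\) is isomorphic to \(Y\oplus\R\in\cH\).
\end{proof}

\noindent Known facts about the class \(\cH\) now settle the question for the classical spaces.

\begin{corollary}
The assertions of Theorem~\ref{thm:main} hold in every separable normed space, in every superreflexive space, in \(c_0(\Lambda)\) for every set \(\Lambda\), and in \(L_1(\mu)\) for every finite measure \(\mu\). They hold in \(C(K)\), for compact Hausdorff \(K\), if and only if \(K\) is a uniform Eberlein compact. They fail in \(\ell_1(\Lambda)\) for uncountable \(\Lambda\), and in some reflexive Banach spaces.
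\end{corollary}

\begin{proof}
For the membership of these spaces in \(\cH\), see \cite{FGZ,HMVZ}. A reflexive space with no equivalent uniformly G\^ateaux smooth norm is constructed in \cite{KT}.
\end{proof}

\begin{remark}
Regularity cannot be omitted from (iv). Let \(\cK^{-\varepsilon}\neq\varnothing\), and put \(\cC:=\{x\in(\cone\cK)^{-\varepsilon}:\|x\|\ge1\}\). If any function satisfies \eqref{eq:sep}, then \(\cC\subset\cK(\eta)\) for some \(\eta>0\). Hence \(\cK^{-\varepsilon}\) has a norm-base, with \(t=1/\eta\).
\end{remark}

\begin{remark}
Our separators are not positively homogeneous, and in general this is unavoidable. Suppose that the completion of \(X\) is not superreflexive, and let \(Y\) be a closed hyperplane. Then \(\Gamma(B_Y)>0\). By Lemmas~\ref{lem:james} and~\ref{lem:ramsey}, there is \(\rho>0\) such that \(B_Y\) contains a \(\rho\)-tree of each height \(N\). Move the \(N\)-th tree by \(y\mapsto e_N/10+y/100\), where \((e_N)\) is \(\frac12\)-separated in \(B_Y\). As in \cite{Cep}, let \(A\) and \(B\) collect the averages of odd and of even level. By Lemmas~\ref{lem:encode} and~\ref{lem:alternating}, we obtain an admissible pair which is separated by no \(p-q\) with \(q\) bounded on bounded sets. This rules out all differences of continuous sublinear functions.
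\end{remark}

\section{From DC Separation to Error Bounds and Scalarization}

The Bishop--Phelps residual of \cite[Section~7]{GM26} satisfies a radial and a metric error bound. We show that the DC residual has both properties, although its zero set need not be convex.

Throughout this section \(X\in\cH\), the pair \((\cC,\cK)\) is admissible, \(r\) and \(\eta_0\) are given by Lemma~\ref{lem:distance}, and \(n\ge2/r\). Put
\[
u:=u_{\cC,n},\qquad G:=\bigl(\tfrac12-u\bigr)_+,\qquad F:=\{y\in X:G(y)=0\}.
\]
Then \(\cC\subset F\subset\cK(\eta_0)\). If \(u=p-Q_n\), then \(G=\max\{p,Q_n+\frac12\}-p\), so \(G\) is DC. The radial depth of \(y\) is \(\delta_\cK(y):=\sup\{\eta>0:y\in\cK(\eta)\}\), with \(\sup\varnothing=0\).

\begin{proposition}[Error bounds for the DC residual]\label{prop:error}
For every \(y\in X\),
\[
\bigl(\eta_0-\delta_\cK(y)\bigr)_+\le2\eta_0\,G(y),\qquad\dist(y,F)\le\frac4n\,G(y).
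\]
\end{proposition}

\begin{proof}
If \(y\in\cK(\eta_0)\), the left side of the first inequality vanishes. Otherwise \(u(y)\le0\), so \(G(y)\ge1/2\).

For the second inequality we apply Robinson's argument \cite{Rob} to each convex function \(\Delta_n(\cdot,a)\). Let \(y\notin F\) and \(a\in\cC\). Then \(\Delta:=\Delta_n(y,a)>1/2\). By convexity, the point \(z:=a+(y-a)/(2\Delta)\) satisfies \(\Delta_n(z,a)\le1/2\), so \(z\in F\). By \eqref{eq:bregman}, \(n\|y-a\|\le1+\sqrt\Delta\le4\Delta\). Therefore
\[
\dist(y,F)\le\|y-z\|=\Bigl(\Delta-\frac12\Bigr)\frac{\|y-a\|}{\Delta}\le\frac4n\Bigl(\Delta-\frac12\Bigr).
\]
The infimum of \(\Delta-\frac12\) over \(a\in\cC\) is \(G(y)\).
\end{proof}

\noindent The metric bound makes \(G\) an exact penalty.

\begin{corollary}
Let \(\varphi:X\to\R\) be Lipschitz and \(\sigma>4\Lip(\varphi)/n\). The problems of minimizing \(\varphi\) on \(F\) and \(\varphi+\sigma G\) on \(X\) have the same value and the same solutions.
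\end{corollary}

\begin{proof}
The two objectives agree on \(F\). If \(y\notin F\), Proposition~\ref{prop:error} gives \(z\in F\) with \(\Lip(\varphi)\|y-z\|<\sigma G(y)\). Then \(\varphi(z)<\varphi(y)+\sigma G(y)\).
\end{proof}

\noindent Finally, let \(\Omega\) be a set and \(f:\Omega\to X\). A point \(\bar x\in\Omega\) is \(\cK(\varepsilon)\)-approximately efficient if \(f(\bar x)-f(x)\notin\cK(\varepsilon)\) for all \(x\in\Omega\). The same function \(u\) gives a scalar test for every \(f\) and every precision.

\begin{corollary}
Let \(\varepsilon>0\). If \(\bar x\) is \(\cK(\varepsilon\eta_0)\)-approximately efficient, then
\[
\sup_{x\in\Omega}u\Bigl(\frac{f(\bar x)-f(x)}{\varepsilon}\Bigr)\le0 .
\]
If this supremum is less than \(1\), then \(\bar x\) is \(\cC(\varepsilon)\)-approximately efficient.
\end{corollary}

\begin{proof}
The function \(u\) is nonpositive outside \(\cK(\eta_0)\) and equals \(1\) on \(\cC\).
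\end{proof}

\section{Conclusions and Future Research}

Regularity and an angular margin suffice for the DC separation of co-radiant sets precisely in the subspaces of Hilbert-generated spaces. In particular, in a separable normed space no assumption of convexity, compactness or rotundity is needed, and error bounds and exact penalties remain available. Outside this class some admissible pair has no DC separator at all, so neither renorming nor taking finite maxima, minima or sums of Bishop--Phelps functions can help. The same class is the exact setting for the uniform DC approximation of Lipschitz functions.

We leave two questions. The first is whether the separator can be chosen monotone with respect to a convex ordering cone when the co-radiant sets are stable under addition of that cone. The second is whether the approximants in Theorem~\ref{thm:main}(v) can keep the Lipschitz constant of a given Lipschitz function.

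\end{document}
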